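# On Representing Bounded Pushdown Automata as RNNs with One Neuron per Bit

Claude

*Autonomous unpublished manuscript*

## Abstract

Svete, Chan and Cotterell (2024) study language models (LMs) whose stack holds at most $m$ symbols from $\Gamma$ and is updated by $K$ affine maps. They represent these LMs by recurrent neural networks (RNNs) with $Km\lceil\log_2(|\Gamma|+1)\rceil$ Heaviside neurons. We show that, for fixed alphabets and output weights of up to $\sqrt m$ bits, $(1+o(1))\,m\log_2|\Gamma|$ neurons suffice, plus a term that measures how hard it is to cut the stack into small, weakly interacting pieces. That term is negligible for pushes, pops, rotations, and all updates that move symbols by $m^{o(1)}$ positions. The factor $K$ then disappears, and the leading constant is optimal. The theorem also lets the update depend on a control state and on the top of the stack, so it covers all real-time deterministic pushdown LMs with a bounded stack. Over unrestricted alphabets, we prove that $K$ cannot be replaced by a constant: a factor $\Omega(\log K/\log\log K)$ is necessary.

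## 1 Introduction

The number of neurons an RNN needs to represent a language indicates how well the architecture suits that language. Threshold RNNs can simulate every finite-state automaton (Minsky, 1954), but in the worst case their size is polynomial in the number of states (Indyk, 1995). Structured automata can be far cheaper. Hewitt et al. (2020) generate the Dyck language with $b$ bracket types and depth at most $m$ using $6m\lceil\log_2 b\rceil-2m$ neurons, against a lower bound of $m\log_2 b$ binary neurons.

Svete et al. (2024) extend this construction to bounded pushdown automata (BPDAs) whose input symbols choose among $K$ affine stack updates. Their network reserves one copy of the stack for each update, which gives size $Km\lceil\log_2(|\Gamma|+1)\rceil$. For Dyck languages this is $2m\lceil\log_2(b+1)\rceil$, the best bound for Elman RNNs that we know of.

Are the copies necessary? We show that for a broad class of automata they are not. The network can keep a single, compressed, outdated copy of the stack and update it in batches. Its predictions remain exact and undelayed, because it tabulates in advance what every short sequence of updates would output. This gives the size

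$$(1+o(1))\,m\log_2|\Gamma|+O(\kappa\log^3 m),$$

where $\kappa$ is the number of dependencies between stack positions that must be cut to leave pieces of size $m^{o(1)}$ (Theorem 4.1). In particular, the least size of a Heaviside RNN for the bounded Dyck language is $(1+o(1))\,m\log_2 b$. With two bracket types, the bound drops from $4m$ to $m+o(m)$.

The theorem keeps the alphabets fixed as $m$ grows, and some such restriction is unavoidable. Theorem 4.3 gives automata in the class of Svete et al. that need $\Omega(m\log K/\log\log K)$ neurons. They need $\Omega(Km)$ neurons if the input weights take boundedly many values.

## 2 Preliminaries

Logarithms are to base 2. Let $\Sigma$ be an alphabet and $\overline\Sigma=\Sigma\cup\{\mathrm{EOS}\}$. A **language model** is a probability distribution on $\Sigma^*$. We specify it by next-symbol distributions on $\overline\Sigma$:

$$p(\boldsymbol y)=p(\mathrm{EOS}\mid\boldsymbol y)\prod_{t=1}^{|\boldsymbol y|}p(y_t\mid\boldsymbol y_{<t}).$$

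Two LMs are **weakly equivalent** if they give every string the same probability. One model **represents** another if their next-symbol distributions agree after every prefix. This implies weak equivalence.

### 2.1 Recurrent Neural Language Models

**Definition 2.1.** An (Elman) **RNN LM** of size $D$ has an initial state $\mathbf h_0\in\mathbb R^D$ and computes

$$\mathbf h_t=\sigma(\mathbf U\mathbf h_{t-1}+\mathbf b(y_t)),\qquad p(\cdot\mid y_1\cdots y_t)=\operatorname{softmax}(\mathbf E'\mathbf h_t+\mathbf u').$$

The vector $\mathbf b(y)\in\mathbb R^D$ combines the symbol embedding, the input matrix and the bias. The activation $\sigma$ acts coordinatewise. In a **Heaviside** RNN, $\sigma(z)=\mathbb 1\{z>0\}$ and all hidden states are binary.

## 3 Bounded Pushdown Automata

Let $\Gamma$ be a stack alphabet with $|\Gamma|\ge2$, let $\iota$ mark an empty position, and put $\Gamma_\iota=\Gamma\cup\{\iota\}$. A **stack** is a word $x=x_1\cdots x_m\in\Gamma^\ell\iota^{m-\ell}$ with $0\le\ell\le m$. Its positions are called **slots**, and slot 1 is the top. The stack is **full** if $\ell=m$.

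Put $G=\lceil\log(|\Gamma|+1)\rceil$. We encode $\iota$ by 0 and the symbols of $\Gamma$ by $1,\dots,|\Gamma|$, each written with $G$ bits. Concatenating these codes gives $\chi(x)\in\{0,1\}^{mG}$. A map $o$ from stacks to stacks is **stack-affine** if $\chi(o(x))$ is an affine function of $\chi(x)$. In this notation, the result we improve reads as follows.

**Theorem 3.1 (Svete et al., 2024, Theorem 4.1).** *Consider a deterministic BPDA that, on reading $y$, applies one of $K$ stack-affine maps and then keeps, empties, or overwrites each slot. Suppose that the map, the treatment of each slot, and the one symbol written depend only on $y$. Suppose also that the BPDA is representation-compatible: its next-symbol distribution is $\operatorname{softmax}(\mathbf E\chi(x)+\mathbf u)$. Then it has a weakly equivalent Heaviside RNN LM of size $KmG$.*

### 3.1 Controlled BPDAs

We allow the automaton to inspect its stack before choosing an update. For $|\Gamma|\ge3$, an **operation** is any stack-affine map. For $|\Gamma|=2$, it is a map from stacks to stacks in which each output slot is constant or copies a fixed input slot. In both cases operations are stack-affine and closed under composition.

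**Definition 3.2.** A **controlled BPDA** has a finite set of states $Q$, a window size $c\ge0$, an initial state and stack, and a function $\delta$ from $Q\times\Gamma_\iota^c\times\Sigma$ to pairs of a state and an operation. Write $\operatorname{top}(x)=x_1\cdots x_c$. On reading $y$, the automaton moves from $(q,x)$ to $(q',o(x))$, where $(q',o)=\delta(q,\operatorname{top}(x),y)$. Its next-symbol distribution is

$$\operatorname{softmax}\big(\mathbf E\chi(x)+\mathbf u(q,\operatorname{top}(x))\big),$$

where $\mathbf E$ is a real matrix and $\mathbf u$ is an arbitrary function into $\mathbb R^{\overline\Sigma}$.

Every automaton of Theorem 3.1 with $|\Gamma|\ge3$ is a controlled BPDA with $|Q|=1$ and $c=0$. A controlled BPDA need not be representation-compatible.

We say that $\mathbf E$ has $r$ **planes** if $\mathbf E=\sum_{\nu=1}^r\lambda_\nu\mathbf E_\nu$ with real $\lambda_\nu$ and 0/1 matrices $\mathbf E_\nu$. Examples are matrices of $r$-bit fixed-point numbers and real matrices with at most $r$ distinct entries.

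### 3.2 Dependencies between Slots

**Lemma 3.3.** *For every operation $o$, each bit of $\chi(o(x))$ is either constant or an affine function of the code of a single slot $x_i$. In the second case the function is non-constant on $\Gamma$, and we call $i$ the **source** of the bit.*

*Proof.* For $|\Gamma|=2$ this is immediate, since the codes 01 and 10 differ in both bits. For $|\Gamma|\ge3$, write the bit as $a+\sum_i f_i(x_i)$, with $f_i$ linear in the code of $x_i$. On full stacks the slots vary independently over $\Gamma$. Two summands that are non-constant on $\Gamma$ would therefore produce at least three values, so there is at most one. Suppose $f_i$ has the constant value $v$ on $\Gamma$. The code of 3 is the vector sum of the codes of 1 and 2, so $v=2v$. Hence $f_i$ vanishes on $\Gamma_\iota$. ∎

Let $\mathcal O$ consist of the identity and the operations used by $\delta$. Then $|\mathcal O|\le A$, where $A=1+|Q||\Gamma_\iota|^c|\Sigma|$.

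**Definition 3.4.** The **dependency graph** has the slots as vertices. It has an edge $i\to j$ if, for some $o\in\mathcal O$, a bit in slot $j$ of $o(x)$ has source $i$. The **cut size** $\kappa_B$ is the least number of edges between different parts, over all partitions of the slots into parts of size at most $B$.

Every slot has in-degree at most $AG$.

## 4 Representing BPDAs with One Neuron per Bit

We can now state the main result.

**Theorem 4.1.** *Fix $\Sigma,\Gamma,Q,c$ and a function $B=B(m)=m^{o(1)}$. Every controlled BPDA with stack bound $m$ whose matrix $\mathbf E$ has at most $\sqrt m$ planes is represented by a Heaviside RNN LM of size*

$$D\le(1+o(1))\,m\log|\Gamma|+O(\kappa_B\log^3m).$$

*The asymptotic terms depend only on the fixed data.*

*Proof intuition.* The compressed stack circulates in rings of neurons that merely copy their predecessors. Each ring passes through a short processor, which applies $\Theta(\log m)$ accumulated operations at once. Rearranging a piece of size $m^{o(1)}$ costs $o(\log m)$ gates per bit, so the processors form a vanishing fraction of the network. The few symbols that move between pieces travel through a separate routing circuit. The stored stack lags behind the input, and a table indexed by the pending operations supplies the current logits. Appendix B.3 gives the proof.

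With the ReLU activation, no assumption on $\mathbf E$ is needed.

**Corollary 4.2.** *For arbitrary real $\mathbf E$, the bound of Theorem 4.1 is achieved by a ReLU RNN LM with finitely many reachable hidden states.*

The assumption that $\Sigma$ is fixed cannot be dropped.

**Theorem 4.3.** *Let $K\ge4$ divide $m$. There is a BPDA as in Theorem 3.1, with $K$ affine maps, $|\Gamma|=3$ and $|\Sigma|=K2^m$, for which every weakly equivalent RNN LM of size $D$ satisfies the following.*

1. *If the activation is Heaviside, then $D=\Omega(m\log K/\log\log K)$, even with arbitrary real weights.*
2. *For any activation, if each coordinate of $\mathbf b(y)$ takes at most $\ell$ values as $y$ varies, then $D(\ell-1)\ge Km$.*

The proofs are in Appendices B.4 and B.5. For fixed $K$, these automata have one plane and satisfy condition 1 of Proposition 4.4 below. Only their growing alphabet prevents the bound $(1+o(1))\,m\log|\Gamma|$. The network of Svete et al. has $\ell\le3$ and size $2Km$ on these automata, so it is within a factor 4 of optimal among networks with $\ell\le3$.

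### 4.1 Families with Small Cuts

**Proposition 4.4.** *The bound of Theorem 4.1 is $(1+o(1))\,m\log|\Gamma|$, for a suitable $B$, whenever the dependency graphs satisfy one of these conditions.*

1. *The differences $j-i$ over edges $i\to j$ take $O(1)$ values, of any magnitude.*
2. *The maximum of $|j-i|$ over edges $i\to j$ is at most $m^{o(1)}$.*
3. *The graphs are planar and have bounded degree.*

Condition 1 covers pushes, pops and rotations by any number of slots, followed by any of the overwriting steps in Theorem 3.1.

*Proof.* We find $B=m^{o(1)}$ with $\kappa_B=O(m/\log^4m)$. Distances ignore edge directions.

Under condition 1 or 2, every ball of radius $\log^6m$ has $m^{o(1)}$ slots. Let $B$ bound their sizes and put $\epsilon=1/\log^4m$. Pick a slot, and let $e_r$ count the edges inside its ball of radius $r$. Take the least $r$ with $1+e_{r+1}\le(1+\epsilon)(1+e_r)$. The graph has $O(m)$ edges, so $r=O(\log^5m)$. Make this ball a part, delete it, and repeat in the remaining graph. Each deletion cuts at most $e_{r+1}-e_r\le\epsilon(1+e_r)$ edges, for a total of $O(\epsilon m)$.

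For condition 3, every $m$-vertex planar graph has $O(m/\sqrt B)$ vertices whose removal leaves components of size at most $B$ (Lipton and Tarjan, 1980). Take $B=\lceil\log^8m\rceil$, and use the components and the individual removed vertices as parts. ∎

**Proposition 4.5.** *Fix a deterministic pushdown LM that makes one move per input symbol and has arbitrary positive next-symbol probabilities given its state and top symbol. Bound its stack by $m$, discarding the bottom on overflow. The result is represented by a Heaviside RNN LM of size $(1+o(1))\,m\log|\Gamma|$.*

*Proof.* Take $c=1$ and $\mathbf E=0$, and let $\mathbf u$ hold the log-probabilities. Replacing the top symbol by a word is an operation that shifts all retained slots by the same amount. Condition 1 applies. ∎

Zero probabilities are also covered if output weights may be $-\infty$, with $0\cdot(-\infty)=0$, since the construction reads $\mathbf u$ from one-hot neurons.

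Following Hewitt et al. (2020), an RNN **generates** a language if, for some $\epsilon>0$, the language consists of exactly those strings in which every symbol, including the final EOS, has conditional probability at least $\epsilon$.

**Proposition 4.6.** *For fixed $b\ge2$, the least size of a Heaviside RNN generating the Dyck language with $b$ bracket types and depth at most $m$ is $(1+o(1))\,m\log b$. In particular, the leading constant in Theorem 4.1 is optimal.*

*Proof.* Let opening brackets push their type and closing brackets pop, so $|\Gamma|=b$. With $c=1$, let $\mathbf u$ give the value $-\Lambda$ to each closing bracket that does not match the top, and to EOS on a nonempty stack. Its other entries are 0. Let $\mathbf E$ subtract $\Lambda$ times the sum of the bits of slot $m$ from the logit of each opening bracket. This matrix has one plane.

After a legal prefix, legal symbols have logit 0 and probability at least $1/|\overline\Sigma|$. Illegal symbols have probability at most $\exp(-\Lambda)$. For large $\Lambda$ the automaton therefore generates the language, and Proposition 4.4 gives the upper bound.

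The lower bound is that of Hewitt et al.: the $b^m$ strings of $m$ opening brackets must lead to distinct binary hidden states. ∎

## 5 Discussion

**The source of the factor $K$.** The network of Theorem 3.1 exposes the whole current stack at every step. An LM only has to expose its logits. When these have short descriptions and the stack has small cuts, most of the work of updating can be postponed and shared between steps. In Theorem 4.3, the logits reveal the entire stack and every input symbol acts on every slot, so postponement is impossible.

**The cost of hierarchy.** Theorem 3.1 charges twice as many neurons per stack symbol for Dyck languages as for $n$-gram LMs. Proposition 4.4 gives both the same leading term. This supports the view of Svete et al. that network size alone does not distinguish hierarchical from sequential memory.

## 6 Conclusion

For bounded pushdown LMs with fixed alphabets, small cuts and outputs of moderate precision, asymptotically one binary neuron per bit of stack suffices. This holds however many updates the automaton has, and even if it chooses them by inspecting the top of its stack. Over unrestricted alphabets, the overhead must grow with the number of updates.

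## Limitations

Theorem 4.1 is asymptotic, and its $o(1)$ term decays slowly, so Theorem 3.1 remains preferable for small stacks. It also gives no improvement when the dependency graph is an expander. Whether the factor $K$ is needed there for a fixed alphabet is open. For $|\Gamma|=2$ we treat only maps that copy slots or write constants. For large alphabets and unrestricted weights, a gap remains between the factors $\log K/\log\log K$ and $K$.

## A Related Work

The closest results are those of Hewitt et al. (2020) and Svete et al. (2024), whose Elman networks select among masked copies of the stack. The lower bounds of Indyk (1995) and Svete and Cotterell (2023) concern general automata, whereas Theorem 4.3 lies within the structured class of Theorem 3.1. Nowak et al. (2026) study the complementary question of which languages recurrent models can recognize under a given model of arithmetic.

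Our construction combines several classical ideas. The controller is Minsky's (1954). Batching steps and tabulating short computations go back to Hartmanis and Stearns (1965) and Arlazarov et al. (1970). Moving memory on an input-independent schedule underlies oblivious simulation (Pippenger and Fischer, 1979), and Sarwate and Anantharam (2004) emulate queues with delay lines and a small switch.

Lemma B.2 is a standard generalized connection network (Beneš, 1965; Ofman, 1965; Thompson, 1978), proved here for completeness. The ball-growing argument in Proposition 4.4 follows Awerbuch (1985). The lower bounds use the classical coin-weighing theorem and a standard dimension count.

## B Proofs

### B.1 Traffic across a Cut

For a set $C$ of slots, let $\partial C$ be the set of tails of the edges with exactly one endpoint in $C$. We identify a word over $\mathcal O$ with the operation that applies its letters from left to right.

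**Lemma B.1.** *Let $w\in\mathcal O^T$. The bits of $w(x)$ in the slots of $C$ have at most $GT|\partial C|$ distinct sources outside $C$. The bits in the other slots have at most $GT|\partial C|$ distinct sources in $C$.*

*Proof.* Let $I$ collect the sources of the bits of $w'(x)$ in the slots of $\partial C$, over all $T$ proper prefixes $w'$ of $w$. By Lemma 3.3, $|I|\le GT|\partial C|$.

Suppose two stacks agree on $C\cup I$. Their images under each proper prefix then agree on $\partial C$. One operation computes the slots of $C$ from those of $C\cup\partial C$. By induction, the images under every prefix, including $w$, agree on $C$.

If a bit in $C$ had a source $i\notin C\cup I$, changing slot $i$ of a suitable full stack would change that bit. This contradicts the preceding paragraph and proves the first claim. The second is the first claim for the complement of $C$, which has the same boundary. ∎

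### B.2 Circuits inside an RNN

A **signal** is an affine function of the hidden state. A neuron at time $t$ can compute any threshold function of signals at time $t-1$, with a threshold depending on $y_t$. We use three consequences.

- A layered threshold circuit runs with one neuron per gate, advances one layer per step, and accepts a new input at every step. Its gates may read further signals as **controls**.
- Given binary signals $s,a,a'$, the two neurons $s\wedge a$ and $\neg s\wedge a'$ sum to the selected bit one step later. We call this pair a **switch**.
- Feeding that sum back as $a'$ gives a **register**, which retains its bit until $s$ tells it to load $a$.

**Lemma B.2.** *Let $n,R\ge2$ be integers and $\ell=\lceil\log_Rn\rceil$. There is a circuit with at most $10\ell$ layers, each of at most $R^2n$ gates, with the following property. For every $f:[n]\to[n]$, some setting of the controls makes output $j$ equal to input $f(j)$ for all $j$. We call it a **connector** of radix $R$.*

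*Proof.* Pad to $R^\ell\le Rn$ positions and extend $f$ arbitrarily. In a *stage*, every position copies one of at most $R$ fixed positions, as chosen by the controls. A stage takes one layer of AND gates and one of OR gates.

Every permutation can be realized in $2\ell-1$ stages with fixed wiring. This is clear for $\ell=1$. Otherwise arrange the positions in rows of length $R$. Joining each item's starting row to its destination row gives an $R$-regular bipartite multigraph, which has a proper $R$-edge-coloring by König's theorem. Move each item within its row to the column of its color. Permute all columns recursively and in parallel, and finish with one stage within rows.

For general $f$, give each input $i$ an interval of $|f^{-1}(i)|$ positions, with the intervals disjoint. Permute each needed input to the start of its interval, at offset 0. Then run stages $u=0,\dots,\ell-1$. In stage $u$, a position with offset in $[aR^u,(a+1)R^u)$, where $1\le a<R$, copies the position $aR^u$ to its left. Other positions keep their values. After stage $u$, all offsets below $R^{u+1}$ are correct. A final permutation delivers the copies. There are at most $5\ell$ stages in all. ∎

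Taking $G$ parallel connectors with shared controls routes **cells** of $G$ bits.

### B.3 Emulating Stack Updates

We prove Theorem 4.1. Throughout, $m$ is sufficiently large. Set

$$\tau=\Big\lfloor\frac{\log m}{72\log A}\Big\rfloor,\qquad T=3\tau,\qquad \beta=\big\lceil\sqrt{\log\log m}\,\big\rceil,$$

$$L=\beta\lceil B\log^4m\rceil,\qquad M=\Big\lceil\frac{GTL}{\log^3m}\Big\rceil.$$

Then $\log L=o(\tau)$, $2^{O(\beta)}=o(\tau)$ and $M=O(L/\log^2m)$. Since $A^{3T}\le m^{1/8}$, there are $O(m^{1/8})$ words over $\mathcal O$ of length less than $3T$.

**Step 1: Epochs.** Let $(q_t,x^t)$ be the configuration after $t$ symbols, and let $o_t$ be the operation applied at step $t$. For $t\le0$, put $o_t=\mathrm{id}$ and $x^t=x^0$. **Epoch** $e$ consists of the times $eT\le t<(e+1)T$. Define

$$X_e=x^{eT},\qquad w_e=o_{eT+1}\cdots o_{(e+1)T},$$

so that $X_{e+1}=w_e(X_e)$. For $t$ in epoch $e$, define

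$$v_t=o_{(e-2)T+1}\cdots o_t,\qquad \xi_t=\big(t\bmod 2T,\ q_t,\ \operatorname{top}(x^t),\ v_t\big).$$

We have $|v_t|<3T$ and $x^t=v_t(X_{e-2})$. The tuple $\xi_t$ determines $w_{e-1}$ and has $O(m^{1/8}\log m)$ possible values.

Step 7 builds a controller for which every function of $\xi_t$ is a signal at time $t$. Steps 3–6 use such signals as controls.

**Step 2: Records.** Take a partition attaining $\kappa_B$, and give each part $C$ the weight $|C|+|\partial C|\log^3m$. The total weight is at most $m+2\kappa_B\log^3m$. Since $|\partial C|\le(1+AG)B$, each weight is $o(L)$.

Pack the parts successively into **bins** of capacity $L$, opening a new bin when the next part does not fit. Every bin except the last has weight $(1-o(1))L$. If there are $n$ bins, then $N=nL$ satisfies

$$m\le N\le(1+o(1))(m+2\kappa_B\log^3m).\tag{1}$$

In particular $N\le m^2$. The boundary of a union is contained in the union of the boundaries. Each bin $C$, viewed as a set of slots, therefore satisfies

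$$|C|\le L,\qquad GT|\partial C|\le M.\tag{2}$$

To store a bin, list the contents of its slots in increasing slot order, pad with $\iota$ to length $L$, and split the result into blocks of length $\beta$. Each block lies in $\bigcup_{\ell\le\beta}\Gamma^\ell\iota^{\beta-\ell}$, a set of size less than $2|\Gamma|^\beta$. Encode it with at most $\beta\log|\Gamma|+2$ bits. The **record** of the bin consists of these data bits and a **mailbox** of $M$ cells.

**Step 3: The processor.** The processor is a layered circuit that transforms one record in four phases.

1. It decodes all blocks, using two layers in disjunctive normal form. With the mailbox, this gives $L+M$ cells.
2. A radix-2 connector supplies one chosen cell for each of the $G(L+M)$ bits of the new uncompressed record.
3. Two layers apply to each supplied cell a function $\{0,1\}^G\to\{0,1\}$ whose truth table is given by controls.
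4. Two layers encode the blocks again.

Mailbox bits are copied through phases 1 and 4. The processor can thus produce any valid record in which each uncompressed bit depends on one slot or one mailbox cell of the old record. Its depth is $d=O(\log L)=o(\tau)$. Its size is $O(L\log L)+L\,2^{O(\beta)}=o(L\tau)$.

**Step 4: Rings.** A ring has stations $1,\dots,\tau$. Each station is computed from its cyclic predecessor at the previous time. Stations $1,\dots,d$ are the layers of a processor. Each remaining station copies a record, using one neuron per data bit and one switch per mailbox bit. The switches select the preceding station except at the one time per epoch specified in Step 5.

Use $\lceil n/(\tau-d)\rceil$ rings, and give each record its own **home** among the stations $d+1,\dots,\tau$ of some ring. Unused places carry arbitrary bits, which affect no record.

Suppose a record is at its home $s$ at a time divisible by $\tau$. It reaches station 1 after $\tau-s+1$ steps and station $d$ after $\tau-s+d<\tau$ steps. It is home again after $\tau$ steps. In each such **revolution**, every record passes through its processor exactly once.

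The record in each layer is determined by $t\bmod\tau$. Each passage in epoch $e$ can therefore be programmed separately, as a function of the record's identity, the revolution, and $w_{e-1}$.

The rings contain

$$\Big\lceil\frac n{\tau-d}\Big\rceil\Big((\tau-d)\big(L\log|\Gamma|+2L/\beta+2MG\big)+o(L\tau)\Big)=(1+o(1))N\log|\Gamma|\tag{3}$$

neurons at most. Here we used $\tau L=o(m)$ to absorb the rounding.

**Step 5: One epoch.** We maintain the invariant that *at time $eT$ all records are home and encode $X_{e-1}$*. The three revolutions of epoch $e$ apply $w=w_{e-1}$.

Call a slot of a bin an *export* if it is the source of a bit of $w(x)$ in another bin. The *imports* of a bin are the outside sources of its own bits. Both sets depend only on the bin and $w$. By Lemma B.1 and (2), each has at most $M$ elements.

- In the first revolution, each record keeps its data and copies the codes of its exports into its mailbox.
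- In the second, the processors act as the identity. Meanwhile, one global connector reads all $nM$ mailbox cells at time $eT+\tau$ and routes to each bin the codes of its imports. Its outputs appear at time $eT+2\tau-1$. The switches load them into the mailboxes at time $eT+2\tau$, when all records are home.
- In the third, every needed source is in the record's own data or mailbox. By Lemma 3.3, the processor can produce the record of $w(X_{e-1})=X_e$.

The global connector must have exactly $\tau-1$ layers. Take the constant radix $R=A^{2000}$. Since $nM\le m^2$, Lemma B.2 gives depth at most $\log m/(100\log A)+10\le\tau-1$, and we pad with copying layers. The size is $O(nM\tau)=O(N/\log m)$. This proves the invariant.

**Step 6: The table.** The **table** of a stack $X$ lists, for every word $v$ over $\mathcal O$ with $|v|<3T$,

- the $cG$ bits of $\operatorname{top}(v(X))$, and
- all entries of $\mathbf E_\nu\chi(v(X))$, for every plane $\nu$.

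Each word has $O(\sqrt m)$ entries, and each entry is the sum of a fixed set of bits of $\chi(v(X))$.

We compute the table of $X_{e-1}$ from the first revolution of epoch $e$. Split each entry into **pieces** $Z_s$, for $d<s\le\tau$. The piece $Z_s$ sums those bits whose source belongs to a record with home $s$, on any ring. Constant bits are assigned to $Z_\tau$.

All records with home $s$ appear decoded at station 2 at time $eT+\tau-s+2$. By Lemma 3.3, $Z_s$ is at that time a fixed affine function of the decoded bits. It is an integer in $[0,mG]$.

Put $\rho=\lceil(mG+1)^{1/4}\rceil$. Four layers extract the four base-$\rho$ digits of $Z_s$, each in unary. For $i=1,\dots,4$, layer $i$ has the gates

$$\mathbb 1\{Z_s-Y_i\ge a\rho^{4-i}\},\qquad a=1,\dots,\rho-1,$$

where $Y_i$ is the total place value of the digits already found. This is a linear function of the earlier gates, which we copy forward. The decoded bits are also copied forward for three steps. Those copies are shared by all pieces and cost $O(N/\tau+L)=o(N)$ neurons.

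Load the outputs of the digit gates into registers at the appropriate time. Each table entry is then a fixed linear combination of $O(\tau\rho)$ registers. A word needs $O(m^{3/4}\log m)$ registers and digit gates, so the whole table needs $O(m^{7/8}\log m)$.

We keep two banks of registers and write bank $e\bmod2$ in epoch $e$. The load times are functions of $t\bmod2T$. Writing ends by time $eT+\tau+5$, and the bank then stays unchanged through time $(e+2)T$. Consequently:

> (∗) If $t\ge1$ lies in epoch $e$, then at time $t-1$ bank $(e-1)\bmod2$ holds the table of $X_{e-2}$.

For $e=0$, this is ensured by the initialization in Step 8.

**Step 7: Controller and output.** The pair $(\xi_{t-1},y_t)$ determines $q_t$, $o_t$, $v_t$ and $t\bmod2T$. It therefore determines the bank in (∗) and the word to look up there. Since $x^t=v_t(X_{e-2})$, the entries for this word give $\operatorname{top}(x^t)$ and every $\mathbf E_\nu\chi(x^t)$.

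Create one **controller neuron** for each triple $(\xi,y,z)$, where $\xi$ is a possible value of $\xi_{t-1}$, $y\in\Sigma$ and $z\in\Gamma_\iota^c$. It fires at time $t$ exactly when $\xi_{t-1}=\xi$, $y_t=y$, and the top bits in the entries selected by $(\xi,y)$ encode $z$.

This is a single threshold gate with fixed wiring. When $\xi_{t-1}=\xi$, the selected top bits are binary signals by (∗), so the test is a conjunction. At other times those signals are bounded, and a sufficiently large penalty for $\xi_{t-1}\ne\xi$ keeps the gate off.

Add a start neuron that is on only at time 0. Exactly one of these neurons is on at any time $t$, and it determines $\xi_t$. Every function of $\xi_t$ is thus a signal, as promised. In particular, so is each entry of $\mathbf u(q_t,\operatorname{top}(x^t))$.

For each pair $(\xi,y)$ and each register of the entries it selects, create an **output neuron**. It computes the conjunction of $\xi_{t-1}=\xi$, $y_t=y$, and that register. For $t\ge1$, the vector

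$$\mathbf E\chi(x^t)=\sum_\nu\lambda_\nu\mathbf E_\nu\chi(x^t)$$

is a fixed linear function of the output neurons. Together with the controller neurons, they give exactly the automaton's logits. This step uses $O(m^{7/8}\log^2m)$ neurons.

**Step 8: Initialization and size.** At time 0, place the records of $X_{-1}=x^0$ at their homes, put the table of $X_{-2}=x^0$ in bank 1, and turn on the start neuron. All other neurons are off. The start neuron's column of the output matrix holds the initial logits.

The rings and banks at time $t$ use the controller only at earlier times. The controller and output neurons at time $t$ use only $y_t$ and the controller and banks at time $t-1$. All the invariants therefore hold by a joint induction on $t$, and the network represents the automaton.

Everything outside the rings has $o(N)$ neurons. Equations (1) and (3) give the stated size. ∎

### B.4 Arbitrary Output Matrices

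We prove Corollary 4.2. Start from the network above with the table restricted to the top bits. Only finitely many pre-activations occur, so we can rescale until every positive one is at least 1. On these values,

$$\mathbb 1\{z>0\}=\mathrm{ReLU}(z)-\mathrm{ReLU}(z-1),$$

an identity also used by Svete et al. (2024). A data neuron at a home station only copies a bit and needs one ReLU. Replace each of the other $o(N)$ neurons by two.

Split each entry of $\mathbf E\chi(v(X))$ into pieces $Z_s$ as in Step 6. These are now real affine functions of the decoded bits. Choose $\Lambda$ with $|Z_s|\le\Lambda$ for all pieces and all binary inputs. For $z\in[0,2\Lambda]$ and a bit $a$,

$$az=\mathrm{ReLU}\big(z-2\Lambda(1-a)\big).$$

Further binary conditions are imposed by subtracting further penalties. Registers and output neurons can therefore carry $Z_s+\Lambda$ directly, without digit extraction. The added constants are cancelled by the output weights of the controller neurons. The size bound is unchanged, and every neuron takes finitely many values. ∎

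### B.5 On the Impossibility of a Constant Factor for All Alphabets

We prove Theorem 4.3.

**The automaton.** Let $|\Gamma|=3$, so the codes are 00 for $\iota$ and 01, 10, 11 for $\Gamma$. Read slot indices modulo $m$, and let $z\in\{0,1\}^m$ list the high bits of the slots. The input alphabet is

$$\Sigma=\{0,\dots,K-1\}\times\{0,1\}^m.$$

On reading $(k,s)$, the automaton first gives each slot $j$ the code $(z_{j+k},1)$. This is one of $K$ stack-affine maps, and its result is always full. It then overwrites each slot $j$ having $s_j=0$ with the symbol 01. The high bits become $(s_jz_{j+k})_j$.

The overwriting step is only ever applied to full stacks. If one requires that step to preserve arbitrary stacks on its own, it can be absorbed into the affine maps. This increases their number without changing the automaton, so the lower bound still excludes a constant factor in Theorem 3.1.

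Initially every slot holds 11, so the symbol $(0,z)$ produces the high bits $z$. Choose distinct symbols $a_1,\dots,a_m\in\Sigma$. Give $a_j$ the logit $z_j$, and give all other symbols and EOS the logit 0. The automaton is representation-compatible. Its EOS probability is bounded below, so it defines an LM.

**Decoding the hidden state.** A weakly equivalent RNN LM has the same prefix probabilities. These are all positive, so it also has the same next-symbol distributions. Now $z_j$ is the difference between the logits of $a_j$ and EOS. Hence there are $\mathbf W$ and $\mathbf w$ with $z=\mathbf W\mathbf h+\mathbf w$ after every prefix.

Let $\mathbf h(z)$ be the hidden state after the one-symbol prefix $(0,z)$, and put

$$\mathbf g(z,k,s)=\sigma\big(\mathbf U\mathbf h(z)+\mathbf b(k,s)\big).$$

Then, for all $z,k,s$ and $j$,

$$\big(\mathbf W\mathbf g(z,k,s)+\mathbf w\big)_j=s_jz_{j+k}.\tag{4}$$

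**Proof of part 1.** We use the coin-weighing theorem (Erdős and Rényi, 1963; Lindström, 1965). It provides $J=O(K/\log K)$ vectors $z^1,\dots,z^J\in\{0,1\}^K$ such that every vector in $\{0,1\}^K$ is determined by its integer inner products with them. Extend each $z^\mu$ periodically to length $m$, which is possible because $K$ divides $m$.

For a tuple $S=(s^0,\dots,s^{K-1})$ of vectors in $\{0,1\}^m$, define

$$\Phi_\mu(S)=\sum_{k=0}^{K-1}\mathbf g(z^\mu,k,s^k)\in\{0,\dots,K\}^D,\qquad \mu=1,\dots,J.$$

By (4), entry $j$ of $\mathbf W\Phi_\mu(S)+K\mathbf w$ equals $\sum_k s^k_jz^\mu_{j+k}$. This is the inner product of the original $z^\mu$ with a fixed cyclic rotation of $(s^0_j,\dots,s^{K-1}_j)$. These inner products determine that vector for every $j$. So the map $S\mapsto(\Phi_1(S),\dots,\Phi_J(S))$ is injective and has $2^{Km}$ values.

Now fix a neuron $i$, and sort the indices $\mu$ by $(\mathbf U\mathbf h(z^\mu))_i$. This order does not depend on $S$. Since the Heaviside function is monotone, $\Phi_\mu(S)_i$ is nondecreasing along it. There are $\binom{K+J}{J}$ nondecreasing sequences of length $J$ in $\{0,\dots,K\}$. Therefore

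$$Km\le D\log\binom{K+J}{J}=O\Big(D\,\frac{K\log\log K}{\log K}\Big),$$

which gives $D=\Omega(m\log K/\log\log K)$.

**Proof of part 2.** Let $V_i$ be the space of real functions on $\Sigma$ that depend on $y$ only through $\mathbf b(y)_i$. It contains the constants and has dimension at most $\ell$. So $V=\sum_iV_i$ has dimension at most $1+D(\ell-1)$.

For every $z$, the function $(k,s)\mapsto\mathbf g(z,k,s)_i$ lies in $V_i$. By (4), $V$ contains $(k,s)\mapsto s_jz_{j+k}$ for all $j$ and $z$. Taking $z$ to be the unit vector at position $j+k_0$ shows that $V$ contains

$$(k,s)\mapsto s_j\,\mathbb 1\{k=k_0\}$$

for every slot $j$ and every $0\le k_0<K$. These $Km$ functions and the constant function are linearly independent. Hence $Km\le D(\ell-1)$. ∎
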